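\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}

\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\begin{document}

\title{A short proof of the information bound for entropy production\\ under the strong detailed fluctuation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the strong detailed fluctuation theorem, the Shannon entropy of the entropy production obeys a tight upper bound in terms of its mean, found by Salazar. We prove this bound by integrating one elementary pointwise inequality, in which the nonlinear term is odd and drops out. The argument assumes a finite mean and covers countable supports and densities on the real line at once, including the case of equality. It uses no calculus of variations and no decomposition into sign and modulus. As a complement, we check that the bound is attained on finite supports, on lattices $a\mathbb{Z}$ and on the real line. On other countable supports, its optimized form is still sharp as a supremum.
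\end{abstract}
\maketitle

{\bf \emph{Introduction -}} The entropy $\Sigma$ produced by a small system changes from one run of an experiment to the next. For time-symmetric driving and in exchange problems, its distribution obeys the strong detailed fluctuation theorem (DFT) \cite{Evans,Jarzynski,Seifert},
\begin{equation}
\label{DFT}
P(-\Sigma)=e^{-\Sigma}P(\Sigma).
\end{equation}
For a given mean, this symmetry restricts the variance \cite{Merhav,Hasegawa,Timpanaro}, the probability of negative values \cite{Merhav,Violations} and the skewness \cite{Skewness}. Salazar \cite{Salazar} showed that it also restricts the Shannon entropy, or information, of $\Sigma$. The distribution that saturates his bound was later found to saturate an improved Cram\'er-Rao inequality \cite{CramerRao}.

The derivation in \cite{Salazar} first conditions the sign of $\Sigma$ on its modulus to obtain
\begin{equation}
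\label{identity}
\langle\Sigma\rangle=\langle\Sigma\tanh(\Sigma/2)\rangle,
\end{equation}
which Merhav and Kafri \cite{Merhav} had derived by folding $P$ onto the half-line. It then folds the information and two constraints, keeps the mass at zero as a separate variable, and solves a variational problem with two multipliers. For densities, Ref.~\cite{Salazar} also remarks that the answer can be verified with Gibbs' inequality, the standard method for maximum entropy problems \cite{Cover}. That remark, together with the proof of (\ref{identity}) on which it relies, is the shortest earlier argument we know.

In this paper, we reduce the argument to a single pointwise inequality on the original support. Let $s=-s$ be a nonempty countable subset of $\mathbb{R}$, possibly finite, or $\mathbb{R}$ itself. The symbol $\int$ denotes the sum over $s$ in the first case and the Lebesgue integral in the second. Call a distribution $P$ on $s$ \emph{admissible} if it satisfies (\ref{DFT}) and has a finite mean $\mu=\langle\Sigma\rangle$. Its information is $H[P]=-\int P\ln P$, with $0\ln0=0$. The maximal distributions of \cite{Salazar} are
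\begin{equation}
\label{maximal}
P_\lambda(\Sigma)=\frac{e^{\Sigma/2-\lambda f(\Sigma)}}{Z(\lambda)},\qquad
f(\Sigma)=\frac{\Sigma}{2}\tanh\frac{\Sigma}{2},
\end{equation}
defined for each real $\lambda$ with $Z(\lambda)=\int e^{\Sigma/2-\lambda f}<\infty$.

The result is the following. \emph{For every admissible $P$ with mean $\mu$ and every $\lambda$ with $Z(\lambda)<\infty$,}
\begin{equation}
\label{bound}
H[P]\leq F(\lambda):=\ln Z(\lambda)+\frac{\lambda-1}{2}\,\mu,
\end{equation}
\emph{with equality if and only if $P=P_\lambda$ (almost everywhere, for densities). If, moreover,}
\begin{equation}
\label{condition}
-\partial_\lambda\ln Z(\lambda)=\mu/2,
\end{equation}
\emph{then $P_\lambda$ is admissible with mean $\mu$, so the bound is attained.} Under (\ref{condition}), $F(\lambda)$ is the discrete bound $M(\langle\Sigma\rangle)$ or the continuous bound $m(\langle\Sigma\rangle)$ in Eqs.~(11) and (13) of \cite{Salazar}.

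{\bf \emph{Formalism -}} The idea is to work with the difference between $\Sigma/2$ and the nonlinear term,
\begin{equation}
\label{u}
u(\Sigma):=\frac{\Sigma}{2}-f(\Sigma)=\frac{\Sigma}{1+e^{\Sigma}}.
\end{equation}
Since $u(-\Sigma)=-e^{\Sigma}u(\Sigma)$, the product $uP$ is \emph{odd} for any distribution obeying (\ref{DFT}). It is integrable because $0\leq u\leq1$ for $\Sigma\geq0$, so $\int uP=0$.

To prove the bound, take $y=P_\lambda/P$ in $\ln y\leq y-1$ and multiply by $P$. With (\ref{maximal}) and (\ref{u}), this reads
\begin{equation}
\label{pointwise}
-P\ln P\leq\Big[\ln Z+\frac{\lambda-1}{2}\Sigma\Big]P+(P_\lambda-P)-\lambda uP.
\end{equation}
Where $P=0$, it is the strict inequality $0<P_\lambda$. Now integrate. The first term on the right gives $F(\lambda)$, the second gives zero by normalization, and the third gives zero by parity. This is (\ref{bound}). Equality holds in (\ref{pointwise}) exactly where $P=P_\lambda$, which settles the case of equality. No finiteness of $H[P]$ has been assumed: the right side of (\ref{pointwise}) is integrable, so $H[P]$ exists in $[-\infty,\infty)$.

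For tightness, note that $P_\lambda$ obeys (\ref{DFT}) because $f$ is even. Hence $\int uP_\lambda=0$, and (\ref{condition}) gives\footnote{Inside the interval where $Z$ is finite, differentiation under the integral is justified by dominated convergence. Since $f\geq0$, monotone convergence gives the same formula for the right derivative at an endpoint where $Z$ is finite. Thus (\ref{condition}) makes $fP_\lambda$ integrable, and with it $\Sigma P_\lambda=2(f+u)P_\lambda$.}
\begin{equation}
\label{mean}
\frac{\mu}{2}=\int fP_\lambda=\int(f+u)P_\lambda=\frac12\int\Sigma P_\lambda.
\end{equation}
So $P_\lambda$ is admissible with mean $\mu$. This completes the proof, and nothing below is needed for it.

Parity also \emph{finds} the maximal distribution, which a verification by Gibbs' inequality has to take as given. Look for a logarithm of the form $c-\alpha\Sigma+v(\Sigma)$, where $vP$ is odd for every admissible $P$, so that its average depends on $P$ only through $\mu$. This requirement and the DFT for the trial distribution are two linear equations,
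\begin{equation}
v(-\Sigma)=-e^{\Sigma}v(\Sigma),\quad
v(\Sigma)-v(-\Sigma)=(1+2\alpha)\Sigma.
\end{equation}
Their solution is $v=\lambda u$ with $\lambda=1+2\alpha$, which is (\ref{maximal}).

Reference \cite{Salazar} takes a solution of (\ref{condition}), that is, of $F'(\lambda)=0$, as part of the definition of the bound. In the next sections we check that one exists for the supports considered there, and we treat the remaining countable supports. We let $\mu$ be the mean of an admissible $P$ that is positive on $s$, as in \cite{Salazar}, and use
\begin{equation}
\label{expF}
e^{F(\lambda)}=\int e^{(\Sigma-\mu)/2}\,e^{\lambda(\mu/2-f)}.
\end{equation}
By (\ref{u}) and parity, $\int fP=\mu/2$. Therefore, unless $f$ is constant on $s$, it takes values on both sides of $\mu/2$.

{\bf \emph{Application to lattices and the real line -}} The bosonic mode of \cite{Salazar} has $s=a\mathbb{Z}$ with $a>0$, and the Gaussian and nanoparticle examples have $s=\mathbb{R}$. In both cases $\mu>0$. For $\lambda>1$, the inequality $0\leq u\leq1$ on $\Sigma\geq0$ gives
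\begin{equation}
I\leq Z(\lambda)\leq2e^{\lambda}I,\qquad I=\int_{\Sigma\geq0}e^{-(\lambda-1)\Sigma/2},
\end{equation}
because the negative half of $s$ has the smaller weight. So $F$ is finite on $(1,\infty)$ and tends to $+\infty$ as $\lambda\downarrow1$. By (\ref{expF}) it also tends to $+\infty$ as $\lambda\to\infty$, since $f<\mu/2$ at and near $\Sigma=0$. Thus $F$ has an interior minimum, where (\ref{condition}) holds and the bound is attained.

{\bf \emph{Application to finite supports -}} This case includes the swap engines of \cite{Salazar}. Here $F$ is finite for all real $\lambda$. If $f$ is constant on $s$, then $f=\mu/2$, so $F$ is constant and every $\lambda$ solves (\ref{condition}). Otherwise (\ref{expF}) diverges as $\lambda\to\pm\infty$, and the minimizer of $F$ solves (\ref{condition}).

{\bf \emph{Other applications -}} On a general infinite countable support, (\ref{condition}) may have no solution. For example, $Z$ is identically infinite on $s=\{\pm1/n:n\geq1\}$. The failure of moment matching is a known feature of maximum entropy problems \cite{Zalinescu,Neuhoff}. A standard truncation shows that the optimized bound remains sharp:
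\begin{equation}
\label{sharp}
S:=\sup_Q H[Q]=\inf_\lambda F(\lambda),
\end{equation}
where $Q$ runs over admissible distributions on $s$ with mean $\mu$, and $F=+\infty$ where $Z$ diverges.

By (\ref{bound}), $S\leq\inf F$, so we may suppose $S<\infty$. Let finite symmetric sets $s_n$ increase to $s$, with $f$ taking values on both sides of $\mu/2$ in $s_1$. Define $F_n$ by restricting the sum (\ref{expF}) to $s_n$. As above, $F_n$ has a minimizer $\lambda_n$. The corresponding maximal distribution on $s_n$ has mean $\mu$ by (\ref{mean}), and its information is $F_n(\lambda_n)$. Hence
\begin{equation}
F_k(\lambda_n)\leq F_n(\lambda_n)\leq S\qquad(k\leq n).
\end{equation}
Since $F_1$ diverges at $\pm\infty$, a subsequence of $\lambda_n$ converges to some $\lambda_*$. Then $F_k(\lambda_*)\leq S$ for all $k$, and $k\to\infty$ gives $F(\lambda_*)\leq S$, proving (\ref{sharp}). Requiring $Q>0$ on $s$ does not change $S$, because $H[(1-t)Q+tP]\geq(1-t)H[Q]$ for $0<t<1$, by concavity and $H[P]\geq0$.

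{\bf \emph{Conclusions -}} For distributions with finite mean that obey the strong DFT, the information bound is the integral of (\ref{pointwise}). The same line serves for sums and integrals, whether or not zero is in the support, and it shows that the maximum is global and unique.

The bound, the maximal distribution and the suggestion of comparing $P$ with it are Salazar's \cite{Salazar}. The use of $\ln y\leq y-1$ is the classical proof of Gibbs' inequality. The relation $\int uP=0$ is equivalent to the known identity (\ref{identity}), and the reflection property of the factor $1/(1+e^\Sigma)$ is familiar from Bennett's acceptance ratio method \cite{Bennett,Crooks}. Our contribution is to write the exponent in terms of $u$. Relative to the variational proof, this removes the optimization altogether. Relative to the Gibbs verification, the saving is smaller: the preliminary lemma, with its auxiliary distributions for the modulus and the sign, is replaced by the parity of one term, and the same parity supplies the maximizer.

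Finally, the one inequality we use adds nothing to what must be proved, because (\ref{bound}) contains Gibbs' inequality as a limit. Given finite positive probability vectors $p$ and $q$, with the $q_i$ distinct, put $\Sigma_i=L-\ln q_i$, $P(\pm\Sigma_i)=p_i/(1+e^{\mp\Sigma_i})$ and $\lambda=3$. As $L\to\infty$, one has $\ln Z=-L+o(1)$ and $\mu=L-\sum_ip_i\ln q_i+o(1)$, so (\ref{bound}) becomes $-\sum_ip_i\ln p_i\leq-\sum_ip_i\ln q_i$.

\end{document}
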